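# Dimension-Free Perturbation Bounds for Markov Chain Monte Carlo on Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known perturbation bounds multiply the per-step error of a Markov chain by a factor that grows with the problem. In general this factor is the mixing time, and for Gibbs samplers on graphical models it is roughly the square root of the mixing time. We show that the factor can be removed by redesigning the chain. For any bounded-degree graphical model whose Gibbs sampler mixes in near-linear time, and any $\delta>0$, we construct a single-site chain with overhead polynomial in $\log n$ and $1/\delta$, where $n$ is the number of spins. If every update probability is changed by at most $\epsilon$, in an arbitrary state-dependent way, the stationary output stays within Hellinger distance $\delta+C\epsilon$ of the target. The constant $C$ is absolute. The linear dependence on $\epsilon$ cannot be improved. Non-reversibility is necessary: reversible chains suffer errors of order $\epsilon\sqrt n$, whatever auxiliary variables they use.

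## 1 Introduction

Suppose that a chain $Q$ is designed to sample a distribution $\mu$ on $n$ spins by updating one site at a time. Suppose also that the chain $K$ that is actually run gets each update probability wrong by up to $\epsilon$. How far from $\mu$ is its output?

The classical answer is $O(\epsilon\tau)$, where $\tau$ is the mixing time [3]. At high temperature $\tau\approx n\log n$, and Lin, Liu and Smith [1] found that the error of a Gibbs sampler can then be closer to $\epsilon\sqrt n$. Their main open question was how far the requirement on $\epsilon$ can be relaxed by engineering the chain.

We show that the dependence on $n$ can be eliminated. Theorem 4.1 and Corollary 5.1 give a single-site chain in which each spin is read as the majority of a small block of sites, and for which

$$d_H(\text{output of }K,\ \mu)\le \delta+C\epsilon. \tag{1.1}$$

The distance is between joint laws of all $n$ spins. The errors may be non-reversible, may depend on the entire configuration, and may be chosen by an adversary who knows the past. No factorization of the stationary distribution of $K$ is assumed.

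Two lower bounds complete the picture for targets with non-degenerate marginals. An error of order $\epsilon$ is unavoidable for every chain (Proposition 3.1). An error of order $\min\{1,\epsilon\sqrt n\}$ is unavoidable for every reversible chain (Theorem 3.1).

The result concerns errors in carrying out the updates, such as those caused by imprecise hardware or an imperfect random source. It does not repair a wrong model. If $\mu$ is known only through conditional probabilities with a systematic error $\epsilon$, then two product targets at distance of order $\min\{1,\epsilon\sqrt n\}$ look the same to every algorithm. The constants in our construction are also large, so it is an existence theorem rather than a practical sampler.

### 1.1 Relationship to Previous Work

General perturbation bounds are surveyed in [4]. The square-root bound of [1] requires the two stationary distributions to share a factorization. Lin, Smith and Zhao [2, Theorem 3.2] removed that requirement. Under approximate tensorization of entropy for $\mu$, they bound the squared Hellinger error by a constant times the sum of the Kullback–Leibler errors of the $n$ updates. When the conditional probabilities are bounded away from zero, this gives a Hellinger error $O(\epsilon\sqrt n)$. To our knowledge, that is the best previous order for this class of targets.

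Protecting a bit by majority voting goes back to von Neumann [5]. Gács [6] constructed reliable asynchronous automata, and Crosson, Bacon and Brown [7] embedded fault-tolerant circuits in Gibbs measures. Bennett and Grinstein [8] showed that irreversibility can stabilize behaviour that needs fine tuning in equilibrium. Recovery from an arbitrary initial state is Dijkstra's self-stabilization [9]. These works protect a bit, a computation or a phase, whereas we must protect the values of a probability distribution. Closer in aim are stochastic relay circuits that generate one variable from inaccurate switches [10], and reaction networks with a prescribed limit law from every initial state [11].

Our perturbed coins resemble the sources of Santha and Vazirani [12]. We process them by block-source extraction, an idea taken from Nisan and Zuckerman [13] and Srinivasan and Zuckerman [14], which rests on the leftover hash lemma [15]. That such sources can be condensed without an independent seed is shown in [16, 17]. Lemma 4.1 is a version of this argument with error linear in the bias. The new step is to realize it in the stationary law of a time-homogeneous chain in which every coin, timer and memory bit is perturbed.

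**The conclusion** is that the square root in [1, 2] is the limit for reversible samplers, and that without reversibility no dependence on dimension remains. **One question stays open:** our updates read polylogarithmically many sites, and we do not know whether (1.1) holds when this number is independent of $n$.

### 1.2 Paper Guide

Section 2 fixes notation. Section 3 proves the lower bounds and uses them to motivate the design. Section 4 proves the main theorem for any distribution generated by a Boolean circuit. Section 5 applies it to graphical models. Two martingale calculations are in the appendix.

## 2 Notation

### 2.1 Generic Probability Notation

For nonnegative measures on a finite set, let $d_H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. This is a metric, its square is jointly convex, and $d_H^2(\mu,\nu)\le\|\mu-\nu\|_1$. Applying a common map to both measures does not increase it. For probability measures,

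$$d_{TV}(\mu,\nu)\le d_H(\mu,\nu),\qquad d_H^2(\mu,\nu)\le\chi^2(\nu\,\|\,\mu).$$

We write $R\nu$ for the image of $\nu$ under a map $R$. Constants in $O(\cdot)$ are absolute unless indicated otherwise.

### 2.2 Notation for Chains and Perturbations

For $x\in\{0,1\}^N$, let $x^i$ be $x$ with site $i$ flipped. A kernel $K$ is *single-site* if it moves from $x$ only to $x$ or to some $x^i$. Its *rates* are $c_i^K(x)=NK(x,x^i)$. It is *random-scan* if all its rates are at most $1$. Such a kernel picks a uniform site $i$ and flips it with probability $c_i^K(x)$. Define

$$d_{\rm site}(Q,K)=\max_{x,i}|c_i^Q(x)-c_i^K(x)|.$$

For a Gibbs sampler with inexact conditionals, this is the largest error in a conditional probability. It also covers relative errors in the choice of site. We have $\max_x d_{TV}(Q(x,\cdot),K(x,\cdot))\le d_{\rm site}(Q,K)$. Unlike a total variation bound, a bound on $d_{\rm site}$ does not let the whole error of a step be concentrated on one site.

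We run chains in continuous time. Give the sites independent unit-intensity Poisson processes $\Pi_i$ on $(0,\infty)\times[0,2]$. At a point $(t,\xi)\in\Pi_i$, site $i$ flips if the *mark* $\xi$ is at most its current rate. For rates at most $2$, this is the kernel run at the times of a Poisson process of rate $N$. The stationary distributions are unchanged, and one unit of time is one *sweep*.

**Definition 2.1.** Let $Q$ be random-scan and $\epsilon\le1$. An *$\epsilon$-perturbation* of $Q$ is a process $(X_t)$ built as above from rates $\tilde c_i(t)\ge0$ with $|\tilde c_i(t)-c_i^Q(X_{t-})|\le\epsilon$. The rates must be predictable for some filtration $(\mathcal F_t)$ with respect to which the $\Pi_i$ are independent Poisson processes.

Every single-site $K$ with $d_{\rm site}(Q,K)\le\epsilon$ gives an $\epsilon$-perturbation.

A *readout* is a map $R:\{0,1\}^N\to\{0,1\}^n$ whose coordinates depend on pairwise disjoint sets of sites. Discarding auxiliary variables is one example. In a *majority readout*, each coordinate is the majority of its set.

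### 2.3 Notation for Circuits

Circuits are Boolean, with gates of fan-in at most two. The size counts inputs, gates and outputs. A circuit *generates* $\mu$ if its output has law $\mu$ when its inputs are independent fair bits.

## 3 Intuition and Simple Examples

In this section $Q$ is an ergodic random-scan kernel on any number of sites, with stationary distribution $\pi$. Let $R$ be a readout, let $\rho=R\pi$, and let $0<\epsilon<1$.

**Proposition 3.1.** *For every $A\subset\{0,1\}^n$, there is a kernel $K$ with $d_{\rm site}(Q,K)\le\epsilon$ whose stationary distribution $\nu$ satisfies*

$$R\nu(A)-\rho(A)\ge\epsilon\,\rho(A)(1-\rho(A)).$$

*Proof.* Multiply all rates by $1-\epsilon$ when $R(x)\in A$. This is a time change, so $\nu(x)\propto\pi(x)/(1-\epsilon\mathbf 1\{R(x)\in A\})$. With $a=\rho(A)$, we get $R\nu(A)=a/(1-\epsilon(1-a))\ge a+\epsilon a(1-a)$. ∎

**Theorem 3.1.** *Suppose that $Q$ is reversible, and put $V=n^{-1}\sum_{j=1}^n\operatorname{Var}_\rho(\sigma_j)$. There is a kernel $K$ with $d_{\rm site}(Q,K)\le\epsilon$ whose stationary distribution $\nu$ satisfies*

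$$d_{TV}(R\nu,\rho)\ge\frac V{36}\min\{1,\epsilon\sqrt n\}.$$

*Proof.* Let $f(\sigma)=\cos(\phi+n^{-1/2}\sum_jh_j\sigma_j)$, with a uniform phase $\phi$ and independent uniform signs $h_j$. If $\sigma$ and $\sigma'$ differ in $H$ coordinates, then

$$\mathbb E_{\phi,h}(f(\sigma)-f(\sigma'))^2=1-\cos(n^{-1/2})^H\ge1-e^{-H/(2n)}\ge\frac H{3n}.$$

For independent samples from $\rho$, the mean of $H$ is $2nV$. Hence we can fix $\phi$ and $h$ with $\operatorname{Var}_\rho f\ge V/3$.

Put $s=\frac12\min\{1,\epsilon\sqrt n\}$ and $w(x)=1+sf(R(x))$, and define

$$K(x,x^i)=Q(x,x^i)\min\{1,w(x^i)/w(x)\}.$$

A flip changes at most one coordinate of $R$, so $w(x^i)/w(x)\ge1-2s/\sqrt n\ge1-\epsilon$. Thus $d_{\rm site}(Q,K)\le\epsilon$. Detailed balance gives $\nu\propto\pi w$, and therefore

$$d_{TV}(R\nu,\rho)=\frac{s\,\mathbb E_\rho|f-\mathbb E_\rho f|}{2(1+s\,\mathbb E_\rho f)}\ge\frac{s\operatorname{Var}_\rho f}6\ge\frac{sV}{18}.\qquad∎$$

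**Example 3.1.** Let $\mu$ be uniform, and represent each spin by $k$ sites that are resampled independently. With a majority readout, a bias $\epsilon$ at each site becomes a bias of order $\min\{1,\epsilon\sqrt k\}$ in each spin. Replication alone therefore makes the error worse. With a parity readout, a constant bias is suppressed exponentially in $k$. However, the chain is reversible, so state-dependent errors still cause an error of order $\min\{1,\epsilon\sqrt n\}$.

These calculations identify two attacks: the perturbation can steer the choice of a sample, and it can prolong the samples it prefers. Our chain limits both by working in cycles.

In each cycle it tosses groups of coins, from the largest group to the smallest, and stores the results redundantly. It then hashes each group, using the later groups as the seed. The hash function applied to a large group is still undecided when that group is tossed, so a bias in the group has almost no effect. The hashed bits produce a sample. A clock with relative accuracy $O(\epsilon)$ determines how long that sample is displayed.

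## 4 General Results

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\mu$ be a distribution on $\{0,1\}^n$ generated by a circuit of size $S$ and depth $d$. Let $0<\delta<1$ and $\Lambda=(2+d+\log S)/\delta$. Then there are an ergodic random-scan kernel $Q$ on $N\le S\Lambda^C$ sites, a majority readout $R$ and a time $T\le\Lambda^C$ such that:*

1. *Each rate of $Q$, and each coordinate of $R$, is computed from at most $\Lambda^C$ sites in at most $\Lambda^C$ operations.*
2. *For every single-site kernel $K$ and every stationary distribution $\nu$ of $K$,*
$$d_H(R\nu,\mu)\le\delta+C\,d_{\rm site}(Q,K).$$
3. *For every $\epsilon$-perturbation of $Q$, with any initial distribution, the time-averaged output law $\bar\nu=T^{-1}\int_0^T\mathbb P(R(X_t)\in\cdot\,)\,dt$ satisfies*
$$d_H(\bar\nu,\mu)\le\delta+C\epsilon. \tag{4.1}$$

The chain does not depend on $\epsilon$. Part 3 implies part 2 by starting from $\nu$, and it shows that the stated accuracy is reached within $\Lambda^C$ sweeps from any state.

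Throughout the proof, put

$$L=\lceil C_0\Lambda^2\rceil,\qquad\eta=\epsilon+2/L,$$

where $C_0$ is a large absolute constant. Since $d_H\le\sqrt2$ and we are free to enlarge $C$, we may assume that $\eta$ is smaller than any required absolute constant.

### 4.1 Hashing Biased Coins

We define a map from binary strings $Z_0,\dots,Z_I$ to a string $W_I$. The string $Z_0$ has two bits, and $W_0=Z_0$. For $i\ge1$, put $\ell_i=\lfloor|W_{i-1}|/2\rfloor$, where $|\cdot|$ denotes length. The string $Z_i=(z,z')$ has two halves of length $\ell_i$, and

$$W_i=\big(W_{i-1},\ z+M(W_{i-1})z'\big).$$

Arithmetic is over $\mathbb F_2$, and $M(w)$ is the $\ell_i\times\ell_i$ Toeplitz matrix whose diagonals are the first $2\ell_i-1$ bits of $w$. Let $I$ be the first index with $|W_I|\ge S$.

Since $|W_i|-1\ge\frac32(|W_{i-1}|-1)$, we have $I=O(\log S)$ and $\sum_i|Z_i|=O(S)$. The sequence $(\ell_i)$ begins $1,1,2,3,4,6$ and is strictly increasing from its second term.

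A Toeplitz product is a polynomial multiplication. Polynomials of degree $O(\ell)$ over $\mathbb F_2$ can be multiplied by circuits of size $\ell\,\mathrm{polylog}(\ell)$ and depth $\mathrm{polylog}(\ell)$ [18]. Hence $W_I$ is computed by a circuit of size $SL^{O(1)}$ and depth $L^{O(1)}$.

**Lemma 4.1.** *Let $p\le1/20$. Suppose that, for every $i$ and $z$, almost surely,*

$$\Big(\frac{1-p}2\Big)^{|Z_i|}\le\mathbb P(Z_i=z\mid Z_{i+1},\dots,Z_I)\le\Big(\frac{1+p}2\Big)^{|Z_i|}. \tag{4.2}$$

*Then the law of $W_I$ is within Hellinger distance $O(p)$ of uniform.*

*Proof.* Let $e_i$ be the largest Hellinger distance from uniform of the law of $W_i$, conditional on a value of $(Z_{i+1},\dots,Z_I)$. By (4.2), $e_0\le3p$.

Fix $i\ge1$, write $\ell=\ell_i$, and condition on $Z_{i+1},\dots,Z_I$. The density $f$ of $Z_i$ relative to the uniform law satisfies $|f-1|\le2p\ell e^{2p\ell}$. Replacing $W_{i-1}$ by a uniform string $w$ independent of $Z_i$ moves the law of $(Z_i,W_{i-1})$ by at most $e_{i-1}$.

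For each nonzero $\alpha\in\mathbb F_2^\ell$, the linear map $w\mapsto M(w)^\top\alpha$ is onto, so its value is uniform. Let $\hat f$ denote the Fourier coefficients of $f$. By Parseval's identity,

$$\mathbb E_w\,\chi^2\big(\operatorname{Law}(z+M(w)z')\,\big\|\,\mathrm{Unif}\big)=\sum_{\alpha\ne0}\mathbb E_w\,\hat f(\alpha,M(w)^\top\alpha)^2\le2^{-\ell}\|f-1\|_\infty^2.$$

The triangle inequality now gives

$$e_i\le e_{i-1}+2p\ell e^{2p\ell}2^{-\ell/2}\le e_{i-1}+2p\ell\,2^{-\ell/4}.$$

Each value of $\ell$ occurs at most twice, so these increments sum to $O(p)$. ∎

### 4.2 Construction of the Chain

Apart from one extra site for each coin, the sites are divided into *cells* of a common odd size $k$. A cell has:

- a *density* $y$, its fraction of ones;
- a *value* $v=\mathbf 1\{y>1/2\}$;
- a *target* $g\in\{0,1\}$, which is a function of the current configuration.

A site has rate $1$ if it differs from the target of its cell, and rate $0$ otherwise. A cell *copies* another if its target is the value of the other. It *holds* when its target is its own value. The chain has four parts.

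**The clock.** There are cells $D_0,\dots,D_m$, and $D_j$ copies $D_{j-1}$ for $j\ge1$. Say that the line is *full of $b$* if the densities of $D_1,\dots,D_m$ are all within $0.1$ of $b$. When the line is full of $b$, the target of $D_0$ is $1-b$. When it is full of neither value, $D_0$ holds.

**The trees.** For $0\le i\le I$, attach a binary tree of cells to $D_{4L(I+1-i)}$, with each new cell copying its parent. The tree has $|Z_i|$ leaves, at depths between $1$ and $L$. Each leaf controls one coin, and these coins form *group $i$*. Note that $I+1\le L$.

**The coins.** A coin consists of its leaf $P_0$, cells $P_1,\dots,P_5$ with $P_j$ copying $P_{j-1}$, two cells $A$ and $B$, and a single site $\star$. The rules are:

1. When $v(P_0)\ne v(P_2)$, the target of $A$ is $x_\star$. Otherwise $A$ holds.
2. The site $\star$ has rate $1$ when $v(P_2)\ne v(P_3)$ and $x_\star=v(A)$. Otherwise it has rate $0$.
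3. When $v(P_3)\ne v(P_5)$, the target of $B$ is $x_\star\oplus v(A)$. Otherwise $B$ holds.

Informally, $B$ records whether $\star$ was updated while a signal passed from $P_2$ to $P_3$. That passage takes time close to $\ln2$, so the coin is nearly fair.

**The circuit.** Take the values of the cells $B$ in group $i$ as the input $Z_i$ of Section 4.1. Compute $W_I$, and feed its bits to the circuit that generates $\mu$. Insert copy gates so that every fan-out is at most two. The resulting circuit has size $SL^{O(1)}$ and depth $h=L^{O(1)}$. Represent each gate by a cell whose target is that gate applied to the values of its input cells. The readout $R$ lists the values of the $n$ output cells.

Finally, set

$$\Theta=5L^2+h,\qquad m=L\Theta,\qquad T=Lm,\qquad k=16TL^3+1.$$

All four numbers are $L^{O(1)}$, and no rate reads more than $(m+1)k$ sites. This gives the size bounds and part 1 of the theorem. We first prove (4.1) for these rates, and make the chain ergodic at the end.

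### 4.3 Behaviour of a Cell

Fix an $\epsilon$-perturbation. For $b\in\{0,1\}$, let $w_b=(1/2-|y-b|)^+$ be the margin by which a cell has value $b$. The next lemma is proved in Appendix A.1.

**Lemma 4.2.** *There is an event $\mathcal G$, of probability at least $1-1/L$, on which the following hold for every cell and all $0\le s\le t\le2T$.*

*(i) The density satisfies*

$$\Big|y(t)-e^{-(t-s)}y(s)-\int_s^te^{-(t-t')}g(t')\,dt'\Big|\le\eta.$$

*(ii) Suppose that, on $[s,t]$, we have $|y-1/2|\le0.01$ and $g=b$ whenever $v=b$. Then the time in $[s,t]$ spent with $v=b$ is at most $3(w_b(t)+\eta)$.*

We use three consequences on $\mathcal G$.

**(F1)** We always have $|y(t)-y(s)|\le t-s+\eta$. If $g=b$ on $[s,t)$, then $|y(t)-b|$ is within $\eta$ of $e^{-(t-s)}|y(s)-b|$. In particular, $v=b$ on $[s+1,t]$.

**(F2)** Suppose that $|y(s)-b|\le1/2-2\eta$, and that on $[s,t)$ we have $g=b$ whenever $v=b$. Then $v=b$ on $[s,t]$. Indeed, (F1) would fail at the first time at which $v\ne b$.

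**(F3)** A cell that holds for time $0.1$ must leave the band $|y-1/2|\le0.01$ within that time. To see this, add (ii) for $b=0$ and $b=1$, which bounds a stay in the band by $0.03+6\eta$. By (F2), its value is then constant for as long as it holds.

Say that a cell *switches from $b$ at time $a$* within $[s,t]$ if its value is $b$ on $[s,a)$, and is $1-b$ both at time $a$ and on $[a+3\eta,t]$.

**Lemma 4.3.** *On $\mathcal G$, suppose that a cell switches from $b$ at time $a$ within $[s,t]\subset[0,2T]$. Let a second cell copy it and have density $y$, with $|y(s)-b|\le0.1$. Then either $t<a+1$ and the second cell keeps the value $b$, or it switches from $b$ at a time $a'$ with*

$$\tfrac12\le a'-a\le1,\qquad a'-a=\ln2+O\big(\eta+e^{-(a-s)}|y(s)-b|\big).$$

*Proof.* By symmetry take $b=0$, and put $z=e^{-(a-s)}y(s)\le0.1$. By (F1), the second cell has value $0$ up to time $a+3\eta$, when its density is at most $z+5\eta$. From then on its target is $1$, so $1-y(t')$ is within $\eta$ of

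$$(1-y(a+3\eta))\,e^{-(t'-a-3\eta)}.$$

This gives both estimates for the first time $a'$ at which $y>1/2$. For $t'\ge a'+3\eta$, (F1) gives $1-y(t')\le\frac12e^{-3\eta}+\eta<\frac12$. ∎

The uncertain interval has length $3\eta$ for both cells. Thus a switch stays sharp however many cells it passes through.

### 4.4 Behaviour of the Clock

Write $y_j,v_j,g_j$ for the density, value and target of $D_j$. Let $u_0$ be the first time at which, for some $b$, the line is full of $b$ and $|y_0-b|\le0.495$. Let $u_{r+1}$ be the first time after $u_r$ at which the line is full of the opposite value. We call $[u_r,u_{r+1}]$ *cycle $r$*.

**Lemma 4.4.** *On $\mathcal G$ we have $u_0\le m+3$, and every cycle with $u_r\le T$ has length $(1+O(\eta))\,m\ln2$. Within such a cycle each $D_j$ switches at a time $a_j$, with $a_0\le u_r+1$ and $\frac12\le a_j-a_{j-1}\le1$.*

*Proof.* **Step 1: $D_0$ leaves the band.** Suppose that $|y_0-1/2|\le0.01$ throughout $[0,1]$. By (F3), $D_0$ does not hold throughout $[0,0.1]$. So the line is full at some time $u\le0.1$, and by symmetry we may assume that it is full of $1$.

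On $[u,1]$ we have $y_1\ge0.9e^{-1}-\eta>0.1$, so the line is not full of $0$. Hence $g_0=0$ whenever $v_0=0$ on this interval. If $y_0(0.8)\le1/2-2\eta$, then (F2) and (F1) give $y_0(1)<0.49$, a contradiction.

Otherwise, Lemma 4.2(ii) shows that $v_0=0$ for a total time of at most $9\eta$ in $[u,0.8]$. Lemma 4.2(i) then gives

$$1-y_1(t)\le0.1e^{-(t-u)}+10\eta,\qquad u\le t\le0.8.$$

In particular $v_1=1$ on this interval, and by induction the same bound holds for every $y_j$ with $j\ge1$. The line is therefore full of $1$ on $[0.2,0.8]$. This forces $g_0=0$ there and $y_0(0.8)<0.49$, again a contradiction.

**Step 2: the first cycle begins.** By Step 1, $|y_0-b|<0.49$ for some $b$ at some time in $[0,1]$. From that time until the line is full of $b$, we have $g_0=b$ whenever $v_0=b$. During this period (F2) and (F1) give $v_0=b$ and $|y_0-b|\le0.495$, and $D_j$ has target $b$ from time $j$ onwards. Since $e^{-3}+\eta<0.1$, we get $u_0\le m+3$.

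**Step 3: one cycle.** By symmetry, suppose that at time $u=u_r$ the line is full of $1$ and $y_0\ge0.505$. Let $a_0$ be the first later time with $v_0=0$. By (F1), $a_0\ge u+0.004$. Induction on $j\ge1$ shows that $g_j=1$ on $[u,a_0)$ and

$$1-y_j(t)\le0.1e^{-(t-u)}+\eta,\qquad u\le t\le a_0.$$

So the line is full of $1$ on $[u+20\eta,a_0]$. Hence $g_0=0$ there, which gives $a_0\le u+1$.

At time $a_0$ we have $1-y_j\le0.1-3\cdot10^{-4}$ for all $j\ge1$. By (F1), the line stays full until $a_0+10^{-4}$, and at that time

$$y_0\le\tfrac12e^{-10^{-4}}+\eta\le\tfrac12-2\eta.$$

By (F2), $g_0=0$ on all of $[a_0,u_{r+1})$. As in Lemma 4.3, $D_0$ switches at $a_0$.

The cycle cannot end before every $D_j$ has changed value. We may therefore apply Lemma 4.3 along the line. It gives $\frac12\le a_j-a_{j-1}\le1$ and

$$a_j-a_{j-1}=\ln2+O(\eta+e^{-(j-1)/2}).$$

By (F1), $a_m\le u_{r+1}\le a_m+2$. The length of the cycle is thus $m\ln2+O(\eta m+1)$, and $\eta m\ge1$. Finally, $y_0(u_{r+1})\le0.495$, so the same argument applies to the next cycle. ∎

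### 4.5 Behaviour of the Coins

**Lemma 4.5.** *For each $r\ge1$ there are random strings $Z_0,\dots,Z_I$ that satisfy (4.2) with $p=O(\eta)$ and have the following property. On $\mathcal G\cap\{u_{r+1}\le T\}$, the cells $B$ of group $i$ have values $Z_i$ throughout $[u_r+5L^2,u_{r+1}]$.*

*Proof.* **Step 1: timing.** First work on $\mathcal G\cap\{u_{r+1}\le T\}$. The roots of the trees switched during the first $4L^2+1$ time units of cycle $r-1$. By (F1), every other tree cell and every $P_j$ then had a constant target for time at least $m/2$ before $u_r$. Their densities at $u_r$ are therefore within $2\eta$ of the value that fills the line.

Let $s_i$ be the time in cycle $r$ at which the root of group $i$ switches. By Lemma 4.4,

$$s_{i-1}\ge s_i+2L,\qquad s_0+2L\le u_r+5L^2.$$

By Lemma 4.3, the leaf of a coin in group $i$ switches at a time $a\in(s_i,s_i+L]$, and its cell $P_j$ switches at $a+j\ln2+O(\eta)$. Consequently, for an absolute constant $C_1$, the conditions on the $P_j$ in rules 1, 2 and 3 hold exactly on

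$$[a,\,a+2\ln2],\qquad[a+2\ln2,\,a+3\ln2],\qquad[a+3\ln2,\,a+5\ln2],$$

respectively, apart from times within $C_1\eta$ of the endpoints. In particular, $B$ holds from $a+4$ to the end of the cycle. By (F3), its value is constant on $[s_i+2L,u_{r+1}]$.

**Step 2: the outcome.** Call the coin *spoiled* if $\Pi_\star$ has a point, at a time in $(a,a+4]$, with either of the following properties:

- its mark lies in $[0,\epsilon]\cup[1-\epsilon,1+\epsilon]$;
- its time is within $C_1\eta$ of $a+2\ln2$ or $a+3\ln2$.

Let $U$ be the indicator that $\Pi_\star$ has a point in $[a+2\ln2,a+3\ln2]\times[0,1]$.

Suppose that the coin is not spoiled, and let $\beta$ be the state of $\star$ at time $a$. Every point of $\Pi_\star$ in $(a,a+4]$ then acts as it would under the unperturbed rate. So $\star$ stays at $\beta$ until $a+2\ln2+C_1\eta$. By (F1), rule 1 brings the density of $A$ within $1/4+O(\eta)$ of $\beta$ by time $a+2\ln2-C_1\eta$. By (F2), $A$ keeps the value $\beta$ for the rest of the cycle.

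Under rule 2, $\star$ now flips once if $U=1$ and does not flip if $U=0$. Rule 3 brings the density of $B$ within $1/4+O(\eta)$ of $U$, and (F2) keeps its value there. Thus an unspoiled coin has outcome $U$.

**Step 3: the joint law.** We extend these definitions to the whole probability space, so that we never condition on $\mathcal G$. Let $s_i$ be the first change of value of the root after $u_r$, capped at $2T$. Working downwards from $i=I$, increase $s_{i-1}$ to $s_i+2L$ if it is smaller. For a coin in group $i$, let $a$ be the first change of value of its leaf after $s_i$, capped at $s_i+L$. These are bounded stopping times, and they agree with the times in Step 1 on $\mathcal G\cap\{u_{r+1}\le T\}$.

Define the corresponding entry of $Z_i$ to be $U$ if the coin is unspoiled, and the value of $B$ at time $s_i+2L$ otherwise. By Steps 1 and 2, these strings have the stated property. Moreover, $Z_{i+1},\dots,Z_I$ are $\mathcal F_{s_i}$-measurable.

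Condition on $\mathcal F_{s_i}$. By Lemma A.1, the processes $\Pi_\star$ of group $i$, each viewed on its own interval $(a,a+4]$, are independent Poisson processes. This holds even though the perturbation influences the times $a$. Each $U$ is therefore fair, and each coin is spoiled with the same probability $p/2$, where $p=O(\eta)$.

The event $Z_i=z$ requires every coin to be spoiled or to have the prescribed $U$. It is implied by every coin being unspoiled and having the prescribed $U$. Independence gives both inequalities in (4.2). ∎

### 4.6 Proof of Theorem 4.1

Let $\sigma_r$ be the output of the circuit of Section 4.2 on the strings that Lemma 4.5 gives for cycle $r$, and let $\mu_r$ be its law. By Lemma 4.1,

$$d_H(\mu_r,\mu)=O(\eta)\quad\text{for every }r\ge1. \tag{4.3}$$

On $\mathcal G\cap\{u_{r+1}\le T\}$, applying (F1) gate by gate gives

$$R(X_t)=\sigma_r\quad\text{for }u_r+\Theta\le t\le u_{r+1}. \tag{4.4}$$

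The length of a cycle may be correlated with its sample, and we now account for this. By Lemma 4.4, there are deterministic numbers $\lambda_\pm=(1\pm O(\eta))\,m\ln2$ such that, on $\mathcal G$, all cycles starting by time $T$ have lengths in $[\lambda_-,\lambda_+]$. Put

$$r_-=\lfloor T/\lambda_+\rfloor-4,\qquad r_+=\lceil T/\lambda_-\rceil.$$

On $\mathcal G$, cycle $r$ ends by time $T$ if $r\le r_-$, and does not if $r>r_+$.

On $\mathcal G$, let $\lambda_r$ be the length of cycle $r$ if it ends by time $T$, and $0$ otherwise. Off $\mathcal G$, let $\lambda_r=\lambda_-$. Define

$$\nu'(\sigma)=\frac1T\sum_{r=1}^{r_+}\mathbb E\big[\lambda_r\mathbf 1\{\sigma_r=\sigma\}\big].$$

On $\mathcal G$, (4.4) describes the output at all times in $[0,T]$ except those before $u_1$, those in the last incomplete cycle, and the first $\Theta$ units of each of $O(L)$ cycles. These times have total length $O(m)=O(T/L)$. Since also $\mathbb P(\mathcal G^c)\le1/L$,

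$$d_H^2(\bar\nu,\nu')\le\|\bar\nu-\nu'\|_1=O(1/L). \tag{4.5}$$

Let $\bar\mu_\pm$ be the average of $\mu_1,\dots,\mu_{r_\pm}$, and let $\alpha_\pm=r_\pm\lambda_\pm/T=1+O(\eta)$. The bounds on $\lambda_r$ give, pointwise,

$$\alpha_-\bar\mu_-\le\nu'\le\alpha_+\bar\mu_+.$$

Thus $|\sqrt{\nu'}-\sqrt\mu|$ is at most the larger of the two quantities $|\sqrt{\alpha_\pm\bar\mu_\pm}-\sqrt\mu|$. By (4.3) and convexity,

$$d_H(\nu',\mu)\le\sum_\pm\Big(|\sqrt{\alpha_\pm}-1|+d_H(\bar\mu_\pm,\mu)\Big)=O(\eta).$$

Together with (4.5), this gives $d_H(\bar\nu,\mu)=O(\epsilon+L^{-1/2})$.

Finally, define $Q$ by replacing each rate $c\in\{0,1\}$ with $1/L+(1-2/L)c$. This kernel is ergodic. An $\epsilon$-perturbation of it is an $(\epsilon+1/L)$-perturbation of the chain just analysed, so the same bound holds. For $C_0$ large, the $O(L^{-1/2})$ term is at most $\delta$. ∎

**Remark 4.1 (Monte Carlo averages).** Part 3 applies conditionally on the past to each successive interval of length $T$. Let $f$ take values in $[0,1]$. By Azuma's inequality, the average of $f(R(X_t))$ over $[0,rT]$ is within $\delta+C\epsilon+s$ of $\mathbb E_\mu f$ with probability at least $1-2e^{-2rs^2}$.

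**Remark 4.2 (Ordinary marginals).** The majority readout can be dropped if the perturbation keeps zero rates at zero, as relative errors do. Add $n$ sites, where the $j$th has rate $1$ when it differs from the value of the $j$th output cell, and rate $0$ otherwise. In each cycle they have all copied the output by time $u_r+\Theta+L$, except with probability $ne^{-L/2}$. Hence (4.5) and (4.1) hold for the marginal law of these sites. The kernel in Theorem 3.1 also keeps zero rates at zero, so the separation from reversible chains persists.

## 5 Application to Gibbs Samplers

We state the result for binary spins. Any fixed finite alphabet is handled in the same way after encoding it in binary.

**Corollary 5.1.** *Let $\mu$ be the Gibbs measure of a factor graph on $n$ vertices, each of which shares a factor with at most $\Delta$ others. Let $\tau$ be the mixing time of its Gibbs sampler, let $0<\delta<1$, and put $\Lambda=(2+\tau/n+\log n)/\delta$. Then the conclusions of Theorem 4.1 hold with $N\le n\Lambda^{C'}$, and with $T$ and the cost of each update at most $\Lambda^{C'}$. The exponent $C'$ depends only on $\Delta$. The constant multiplying $\epsilon$ remains absolute.*

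*Proof.* We use a standard parallel simulation of the Gibbs sampler; compare [19]. Start from a fixed configuration and update each vertex at rate $1$. For a suitable $t=O((1+\tau/n)\log(2/\delta))$, the law at time $t$ is within $\delta^2/50$ of $\mu$ in total variation.

Call a sequence of updates a *path* if their times increase and consecutive updates are at equal or neighbouring vertices. The expected number of paths of length $\ell$ before time $t$ is at most $n((\Delta+1)t)^\ell/\ell!$. This is at most $\delta^2/50$ for a suitable $\ell=O_\Delta(t+\log(n/\delta))$. If there is no such path, then in particular each vertex has fewer than $\ell$ updates.

Let each vertex generate its first $\ell$ update times, and a uniform variable for each update, to $O_\Delta(\ell)$ binary places. Store its table of conditional probabilities to the same precision. By a union bound, except with probability $\delta^2/50$, rounding changes none of the following: the order of neighbouring updates, which updates precede $t$, and the comparison of any uniform variable with any entry of the corresponding table.

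Now perform $\ell$ parallel rounds. In each round, every vertex recomputes the outcomes of all its updates from its neighbours' lists of outcomes in the previous round. After $j$ rounds, an outcome is correct if the longest path ending at that update has length at most $j$. So after $\ell$ rounds all outcomes are correct, outside the exceptional events above.

Each operation at a vertex has a circuit of size polynomial in $\ell$. We obtain a circuit of size $n\,\mathrm{poly}(\ell)$ and depth $\mathrm{poly}(\ell)$ whose output law $\mu'$ satisfies $d_{TV}(\mu',\mu)\le\delta^2/8$. Hence $d_H(\mu',\mu)\le\delta/2$. Apply Theorem 4.1 to $\mu'$ with accuracy $\delta/2$. ∎

### 5.1 Worked Example: A Hidden Ising Model

Take an Ising prior at inverse temperature $\beta$ on a graph of maximum degree $\Delta$, with $\Delta\tanh\beta<1$. Observe each spin a bounded number of times, each observation being independently wrong with a fixed probability in $(0,1/2)$. On a binary tree, this is an instance of the worked example in [1].

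The posterior $\mu$ is an Ising model with bounded external fields. The usual path coupling argument [20, Theorem 15.1], which is unaffected by fields, gives $\tau=O(n\log n)$. Every spin has variance bounded below. The same is true of any output law sufficiently close to $\mu$, so Section 3 applies.

For the worst stationary Hellinger error over all $K$ with $d_{\rm site}(Q,K)\le\epsilon$, we obtain the following bounds, where $c>0$ depends only on the model parameters.

| Random-scan sampler | Worst-case error |
|---|---|
| Any reversible chain, with any readout | at least $c\min\{1,\epsilon\sqrt n\}$ |
| Any chain, with any readout | at least $c\epsilon$ |
| The chain of Corollary 5.1 | at most $\delta+C\epsilon$ |

For example, take $\epsilon=\delta=1/\log n$. Every reversible sampler has a perturbation whose error stays bounded away from zero. The chain of Corollary 5.1 has error $O(1/\log n)$ under every perturbation of this size, and reaches that accuracy in $n\,\mathrm{polylog}(n)$ operations from any starting state.

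## A Appendix

### A.1 Proof of Lemma 4.2

Fix a cell, and let $\varphi$ be one of $y,w_0,w_1$. Let $\mathcal M_t$ be $\varphi(t)-\varphi(0)$ minus the integral of its drift. This martingale has jumps of size at most $1/k$, occurring at total rate at most $2k$.

Since $e^x-1-x\le x^2$ for $|x|\le1$, the process $\exp(\lambda\mathcal M_t-2\lambda^2t/k)$ is a supermartingale for $|\lambda|\le k$. Taking $\lambda=\pm k/(8TL)$ in the maximal inequality gives

$$\mathbb P\Big(\sup_{t\le2T}|\mathcal M_t|>1/L\Big)\le2e^{-k/(16TL^2)}\le2e^{-L}.$$

There are $SL^{O(1)}$ cells, and $S\le e^{L/10}$. So the event $\mathcal G$ that all these martingales stay within $1/L$ has probability at least $1-1/L$, provided $C_0$ is large.

For (i), the drift of $y$ is $k^{-1}\sum_i\tilde c_i(1-2x_i)$, where the sum is over the cell. This is within $\epsilon$ of $g-y$. By variation of constants, the expression in (i) is at most

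$$\epsilon+\Big|\mathcal M_t-e^{-(t-s)}\mathcal M_s-\int_s^te^{-(t-t')}\mathcal M_{t'}\,dt'\Big|\le\epsilon+2/L=\eta.$$

For (ii), when $v\ne b$ we have $w_b=0$, so the drift of $w_b$ is nonnegative. When $v=b$, the target is $b$ and at least $0.49k$ sites differ from it. Each of these flips at rate at least $1-\epsilon$ and raises $w_b$ by $1/k$. Every other site flips at rate at most $\epsilon$ and lowers $w_b$ by at most $1/k$. The drift is then at least $0.49(1-\epsilon)-\epsilon\ge1/3$. Hence one third of the time spent with $v=b$ is at most $w_b(t)-w_b(s)+2/L\le w_b(t)+\eta$. ∎

### A.2 Short Calculation on Poisson Processes

The following is a form of Meyer's theorem on time-changed point processes [21].

**Lemma A.1.** *Let $J$ be a set of sites, and let $s$ and $(a_i)_{i\in J}$ be bounded stopping times with $a_i\ge s$. Restrict $\Pi_i$ to times in $(a_i,a_i+4]$ and shift it back by $a_i$. Conditionally on $\mathcal F_s$, the resulting processes are independent unit-intensity Poisson processes on $(0,4]\times[0,2]$.*

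*Proof.* Let $f_i\ge0$ be measurable functions on $(0,4]\times[0,2]$, extended by zero. The functions $F_i(t,\xi)=f_i(t-a_i,\xi)$ are predictable. The $\Pi_i$ have no simultaneous points, so

$$\mathcal E_t=\exp\Big(-\sum_{i\in J}\ \sum_{(t',\xi)\in\Pi_i,\ t'\le t}F_i(t',\xi)+\sum_{i\in J}\int_0^t\!\!\int_0^2\big(1-e^{-F_i(t',\xi)}\big)\,d\xi\,dt'\Big)$$

is a local martingale. It is bounded by $e^{8|J|}$, and $\mathcal E_s=1$. Hence $\mathbb E[\mathcal E_\infty\mid\mathcal F_s]=1$. At $t=\infty$, the integral term equals the deterministic number $\sum_i\iint(1-e^{-f_i})$. The conditional Laplace functional of the shifted processes is therefore that of independent Poisson processes. ∎
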